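# Frank-Wolfe Recursion on Probability Spaces Beyond Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Henderson and Pasupathy proved that a Frank-Wolfe recursion driven by sampled influence functions minimizes a convex, $L$-smooth functional of a probability measure at rate $O(k^{-1})$ in expectation. We prove this rate for the same recursion under a weaker, amortized form of smoothness that allows unbounded curvature, unbounded influence functions and unbounded noise levels. The condition holds for entropy, log-determinant and log-likelihood objectives, including the two examples that their theorem excludes. We also prove that the rate is $O(k^{-1})$ almost surely, which improves their $o(k^{-1+\delta})$ even under their own hypotheses. Finally, we remove smoothness altogether for objectives that average a convex loss of bounded linear features. For every continuous convex loss, the best worst-case error attainable with $n$ atoms is, up to an absolute constant, the error of the $n$th Bernstein polynomial of the loss. It is attained by $n$ Frank-Wolfe steps on that polynomial.

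## 1. INTRODUCTION.

Suppose that volunteer responders are scattered over a city as a Poisson process with mean measure $\rho\mu$, where $\mu$ is a probability measure and $\rho$ is the expected number of volunteers. An incident $y$, drawn from a law $\lambda$, is reached in time if some volunteer lies in a set $E_y$. The probability of a miss is

$$J(\mu)=\int e^{-\rho\mu(E_y)}\,\lambda(dy).\tag{1}$$

This is the emergency response model of [2]. Its curvature is of order $\rho^2$, and this order is attained by adding mass to a region that has none. Once the mass is there, the curvature drops, and it returns only slowly as later steps dilute the mass. An analysis that charges the largest curvature at every step therefore overpays. For entropy and likelihood objectives the largest curvature can be infinite, and such an analysis gives nothing.

We make this observation precise for the problem

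$$\min\ J(\mu)\quad\text{subject to}\quad\mu\in\mathcal P(\mathcal X),\tag{P}$$

where $\mathcal P(\mathcal X)$ is the set of Borel probability measures on a compact $\mathcal X\subset\mathbb R^d$. The stochastic Frank-Wolfe recursion (sFW) of Yu, Henderson and Pasupathy [1] moves a fraction $2/(k+2)$ of the mass to a minimizer of a sampled influence function. Their main result [1, Theorem 2] assumes that $J$ is convex and $L$-smooth in total variation, and that the sampling error has a CLT-scale bound uniformly in $\mu$. It bounds the expected optimality gap by $O(L/k)$. Their almost sure rate [1, Theorem 3] is $o(k^{-1+\delta})$ for each $\delta>0$.

### 1.1. Summary and Contribution

(a) We replace $L$-smoothness by an amortized condition (Definition 3), and we let the noise level depend on $\mu$. Theorem 1 gives the $O(k^{-1})$ rate in expectation for the unchanged recursion. It contains Theorems 1 and 2 of [1], up to the numerical constant.

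(b) Theorem 2 gives the almost sure rate $O(k^{-1})$, which is best possible. It needs no additional moment assumption.

(c) Proposition 1 verifies the condition from monotonicity properties of a loss, with no bound on its curvature. This covers D-optimal design and cumulative residual entropy, the two examples for which [1] notes that smoothness fails. It also lowers the leading constant for (1) from order $\rho^2$ to order $\rho$. For Gaussian deconvolution the constant becomes linear in the length of $\mathcal X$, whatever the data.

(d) Theorem 3 extends the nonconvex rate of [1, Theorem 5] to the amortized condition.

(e) Theorems 4 and 5 determine the optimal rate, up to an absolute constant, for every continuous convex loss of bounded scalar features.

### 1.2. Paper Organization

Section 2 reviews related work. Section 3 introduces the amortized condition, and Section 4 checks it in examples. Section 5 analyzes the recursion, Section 6 treats arbitrary convex losses, and Section 7 closes with what remains open.

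## 2. LITERATURE AND PERSPECTIVE.

The $O(k^{-1})$ rate of the Frank-Wolfe method [3] is usually derived from a finite curvature constant [4]. Batches of size $k^2$ carry it over to sampled gradients [5]. The rates in [1] and in its sequel [2] are of this type.

### 2.1. Objectives with Unbounded Curvature.

Bounds based on a modulus of smoothness [6, 7] give $O(k^{-\alpha})$ for an $\alpha$-Hölder gradient. Krishnan, Lacoste-Julien and Sontag [8] allow the gradient to blow up at the boundary by contracting the feasible set, and obtain $O(k^{-1/2})$ for singularities of entropy type. Takahashi, Pokutta and Takeda [9] assume smoothness relative to a kernel. They require a positive scaling exponent and a feasible set inside the open domain of the kernel. Vyguzov and Stonyakin [10] let the curvature grow with the gradient norm. Our constant $b$ below plays a similar role.

The closest results concern self-concordant objectives, for which $O(k^{-1})$ rates are known. See Khachiyan [11] for D-optimal design, Zhao and Freund [12] for logarithmically homogeneous barriers, and [13, 14] for generalized self-concordant functions. These methods use exact gradients, and they control each step through a line search, a local Hessian norm or a test of function values. The recursion (sFW) has no such safeguard.

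### 2.2. Why not bound each step separately?

Take the loss $s\log s$ at $s=\eta$, and move a fraction $\eta$ of the way toward $1$. The linearization error is of order $\eta$, whereas the standard argument needs $\eta^2$. However, this step nearly doubles $s$, while no step can reduce $s$ by more than the factor $1-\eta$. Costly steps must therefore be rare, and we pay for them from a potential built from the derivative of the loss.

This accounting is related to the telescoping log-determinant in logarithmic regret bounds [15], and to the view of Frank-Wolfe as a game against follow-the-leader [16]. Order-preserving gradients have also been used in online covering [17]. We have not found the resulting Frank-Wolfe rates, or the characterization in Section 6, in earlier work.

## 3. PRELIMINARIES.

### 3.1. Definitions.

Let $J:\mathcal P(\mathcal X)\to(-\infty,\infty]$ have finite infimum $J^*$. Write $\Delta(\mu)=J(\mu)-J^*$ and $\mu^{x,\eta}=(1-\eta)\mu+\eta\delta_x$. The norm $\|\mu-\nu\|\le2$ is the total mass of $|\mu-\nu|$. It is twice the distance used in [1], which only rescales $L$. The letter $C$ denotes absolute constants.

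**Definition 1 (Influence Function and Gap).** We work on a nonempty set $\mathcal P_0\subseteq\mathcal P(\mathcal X)$ that is closed under $\mu\mapsto\mu^{x,\eta}$ for $0<\eta<1$. For $\mu\in\mathcal P_0$ we require that $J(\mu)<\infty$ and that

$$\lim_{t\downarrow0}\frac{J(\mu+t(\nu-\mu))-J(\mu)}t=\int h_\mu\,d\nu,\qquad\nu\in\mathcal P(\mathcal X),$$

for a bounded Borel function $h_\mu$, the *influence function*. The *Frank-Wolfe gap* and the *linearization error* are

$$G(\mu)=-\inf_xh_\mu(x),\qquad D_J(\mu,x,\eta)=J(\mu^{x,\eta})-J(\mu)-\eta h_\mu(x).$$

Since $\int h_\mu\,d\mu=0$, we have $G\ge0$. If $J$ is convex, then $\Delta\le G$.

**Definition 2 ($L$-Smooth).** $J$ is *$L$-smooth* if $\mathcal P_0=\mathcal P(\mathcal X)$ and $\|h_\mu-h_\nu\|_\infty\le L\|\mu-\nu\|$ for all $\mu,\nu$.

An $L$-smooth functional satisfies

$$D_J(\mu,x,\eta)\le2L\eta^2\quad(0<\eta\le1),\qquad\Big|\int h_\mu\,d\nu\Big|\le2L.\tag{2}$$

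The first bound follows by integrating along the segment, as in [1, Lemma 6], and does not use convexity. The second follows from $\int h_\nu\,d\nu=0$.

**Definition 3 (Amortized Smoothness).** Let $a>0$, $b\ge0$ and $Q(\mu)=a+bG(\mu)$. We call $J$ *$(a,b)$-amortizable* if there is a measurable potential $\Phi$ on $\mathcal P_0$ with $0\le\Phi\le Q$ such that

$$D_J(\mu,x,\eta)\le\eta\big[\Phi(\mu)-\Phi(\mu^{x,\eta})\big]+\eta^2Q(\mu)\tag{3}$$

for all $\mu\in\mathcal P_0$, $x\in\mathcal X$ and $0<\eta\le2/3$.

By (2), an $L$-smooth functional is $(2L,0)$-amortizable with $\Phi=0$. The potential appears only in the analysis.

### 3.2. Basic Properties

Let $\lambda$ be a probability measure on a measurable space $\mathcal Y$. Let $K(x,y)$ be a jointly measurable family of symmetric $r\times r$ *feature* matrices with $0\preceq K\preceq I$. Consider

$$J(\mu)=J_0(\mu)+\tau\big(\varphi(S_\mu)\big),\qquad S_\mu(y)=\int K(x,y)\,\mu(dx),\qquad\tau(S)=\int\operatorname{tr}S(y)\,\lambda(dy).\tag{4}$$

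Here $\varphi\in C^1(0,1]$, $\varphi(0)=\varphi(0+)$, and $u=-\varphi'$.

We call $u$ *order reversing* if $S\preceq S'$ implies $u(S)\succeq u(S')$ for $r\times r$ matrices with spectra in $(0,1]$. This implies that $\varphi$ is convex, and for $r=1$ it is the same as convexity. If $u$ is bounded, the property extends by continuity to spectra in $[0,1]$.

We use three standard facts [18]. The functions $1/s$ and $-\log s$ are order reversing for every $r$. For convex $\varphi$, the map $S\mapsto\operatorname{tr}\varphi(S)$ is convex. Its gradient is $\varphi'(S)$.

The first lemma bounds a linearization error by a telescoping term and the effect of dilution alone.

**Lemma 1 (Amortization).** *Let $u$ be order reversing, let $0\preceq S,K\preceq I$, and let $0<\eta\le1$. Put $S^-=(1-\eta)S$ and $S^+=S^-+\eta K$. If $u$ is unbounded, assume $S^-\succ0$. Then*

$$\operatorname{tr}\big[\varphi(S^+)-\varphi(S)+u(S)(S^+-S)\big]\le\eta\operatorname{tr}\big[u(S)-u(S^+)\big]+2\eta\operatorname{tr}\big[u(S^-)-u(S)\big].$$

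*Proof.* By the gradient inequality at $S^+$, the left side is at most $\eta\operatorname{tr}[(K-S)(u(S)-u(S^+))]$. Put $Z=u(S^-)-u(S^+)$ and $Z'=u(S^-)-u(S)$. Both are positive semidefinite, and $u(S)-u(S^+)=Z-Z'$. Since $-I\preceq K-S\preceq I$,

$$\operatorname{tr}[(K-S)(Z-Z')]\le\operatorname{tr}Z+\operatorname{tr}Z'=\operatorname{tr}(Z-Z')+2\operatorname{tr}Z'.\qquad\blacksquare$$

The next result applies this to losses that are no more singular than $-\log s$.

**Proposition 1 (Sufficient Conditions).** *In (4), let $J_0$ be $L$-smooth. Suppose that $u$ is positive and order reversing, and that $su(s)$ is nondecreasing. Put $\kappa=u(1)$.*

*(i) If $u$ is bounded, then $J$ is $(2L+6r\,u(0+),\,0)$-amortizable on $\mathcal P_0=\mathcal P(\mathcal X)$.*

*(ii) Suppose that some $\pi\in\mathcal P(\mathcal X)$ has $S_\pi(y)\succeq I/\Gamma$ for all $y$. Let $\mathcal P_0$ consist of the $\mu$ for which $S_\mu$ is uniformly positive definite. Then $J$ is $(a,b)$-amortizable with*

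$$a=2L+6\Gamma(2L+r\kappa),\qquad b=6\Gamma.$$

*In both cases $J$ is convex if $J_0$ is.*

*Proof.* Let $h^0_\mu$ be the influence function of $J_0$. For $\mu\in\mathcal P_0$, dominated convergence gives

$$h_\mu(x)=h^0_\mu(x)+\tau\big(u(S_\mu)(S_\mu-K(x,\cdot))\big).\tag{5}$$

Take $\Phi(\mu)=\tau(u(S_\mu))\ge0$. Since $su(s)$ is nondecreasing,

$$u((1-\eta)s)-u(s)\le\frac\eta{1-\eta}\,u(s)\le3\eta\,u(s),\qquad\eta\le2/3.$$

Lemma 1 and (2) now yield

$$D_J(\mu,x,\eta)\le\eta\big[\Phi(\mu)-\Phi(\mu^{x,\eta})\big]+\eta^2\big(2L+6\Phi(\mu)\big).\tag{6}$$

In case (i), $\Phi\le r\,u(0+)$, which proves the claim. In case (ii), integrate (5) against $\pi$ and use (2) and $su(s)\le\kappa$:

$$-G(\mu)\le\int h_\mu\,d\pi\le2L+r\kappa-\Phi(\mu)/\Gamma.$$

Hence $2L+6\Phi\le a+bG$. This gives both $\Phi\le Q$ and (3). The convexity statement follows from the convexity of $\operatorname{tr}\varphi$. $\blacksquare$

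## 4. EXAMPLES.

The following problems come from [1, Section 4] and [2]. We use the fact that a linear functional $\int v\,d\mu$ is $L$-smooth with $L=(\sup v-\inf v)/2$.

### 4.1. Optimal Experimental Design.

Let $f:\mathcal X\to\mathbb R^r$ be continuous, $M(\mu)=\int ff^T\,d\mu$ and $J(\mu)=-\log\det M(\mu)$. Given $\pi$ with $M(\pi)\succ0$, set

$$\Gamma=\max_xf(x)^TM(\pi)^{-1}f(x),\qquad K=\Gamma^{-1}M(\pi)^{-1/2}ff^TM(\pi)^{-1/2}.$$

Up to a constant, $J$ has the form (4) with $u(s)=1/s$ and $S_\pi=I/\Gamma$. An optimal design $\pi$ has $\Gamma=r$ by the Kiefer-Wolfowitz theorem [19], so $J$ is $(6r^2,6r)$-amortizable.

The criterion in [1] is $e^J$. Its influence function is a positive multiple of $h_\mu$, so it selects the same atoms, and a pathwise $O(k^{-1})$ rate transfers to it. The order $r^2/k$ agrees with that of the line-search methods in [11, 12]. △

### 4.2. Cumulative Residual Entropy.

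Let $\mathcal X=[x_0,x_0+\ell]$ and let $\lambda$ be uniform on $[x_0,x_0+\ell)$. With $K(x,y)=\mathbb I(x>y)$, the objective is $J(\mu)=\ell\int S_\mu\log S_\mu\,d\lambda$. Take $\varphi(s)=\ell(s\log s-2s)$ and $J_0(\mu)=2\ell\int S_\mu\,d\lambda$. Then $u(s)=\ell(1-\log s)$, and $\pi=\delta_{x_0+\ell}$ has $\Gamma=1$. Thus $J$ is $(20\ell,6)$-amortizable.

The same device handles the loss $s^p$ with $1<p<2$ and any scalar features. Take $\varphi(s)=s^p-p^2s$ in Proposition 1(i). The resulting rate is $O(k^{-1})$, where Hölder continuity of the gradient gives $O(k^{1-p})$. △

### 4.3. Gaussian Deconvolution.

Let $\mathcal X$ be an interval of length $\ell$, let $g$ be the $N(0,\sigma^2)$ density, and let $\lambda$ be the empirical law of $N$ observations. Put $K(x,y)=g(y-x)/\max_{z\in\mathcal X}g(y-z)$. Up to a constant, the average negative log-likelihood is $-\int\log S_\mu\,d\lambda$.

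Let $\pi$ be uniform on $\lceil\ell/\sigma\rceil+1$ equally spaced points, including both endpoints. If $y\in\mathcal X$, some grid point is within $\sigma/2$ of $y$. Otherwise an endpoint attains the maximum in the definition of $K$. Hence Proposition 1(ii) applies with

$$\Gamma=e^{1/8}(\ell/\sigma+2),\qquad a=b=6\Gamma.$$

These constants hold for every law $\lambda$. By comparison, the smoothness constant can grow like $e^{\ell^2/(2\sigma^2)}$, and the barrier bound of [12] has leading term of order $N/k$ in this normalization. △

### 4.4. Emergency Response.

For (1), take $K(x,y)=\mathbb I(x\in E_y)$, $\varphi(s)=e^{-\rho s}-\rho s$ and $J_0(\mu)=\rho\int S_\mu\,d\lambda$. Then $u(s)=\rho(1+e^{-\rho s})$, and $su(s)$ increases because $(1-z)e^{-z}>-1$ for $z\ge0$. By Proposition 1(i), $J$ is $(13\rho,0)$-amortizable.

In contrast, the second derivative of $J$ at $\delta_x$ in the direction of $\delta_{x'}$ is at least $\rho^2\lambda\{y:x'\in E_y,\ x\notin E_y\}$. △

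## 5. DETERMINISTIC AND STOCHASTIC FW RECURSION.

Let $H_{\mu,m}$ be the average of $m$ independent copies of an unbiased estimator of $h_\mu$. Assume that for each $\mu\in\mathcal P_0$ there is a finite $c(\mu)$ with

$$\mathbb E\big[\sqrt m\,\|H_{\mu,m}-h_\mu\|_\infty\big]\le c(\mu),\qquad m\ge1.\tag{7}$$

The CLT-scaling assumption of [1] is the case of constant $c$. The deterministic recursion is the case $c=0$.

Starting from a fixed $\mu_{k_0}\in\mathcal P_0$ at an index $k_0\ge1$, the recursion is

$$\mu_{k+1}=(1-\eta_k)\mu_k+\eta_k\delta_{x_{k+1}},\qquad x_{k+1}\in\arg\min_xH_{\mu_k,m_{k+1}}(x),\qquad\eta_k=\frac2{k+2}.\tag{sFW}$$

Each step uses fresh samples. As in [1], we assume that the minima are attained and that the suprema and selections involved are measurable. Let $\mathcal F_k$ be the history that determines $\mu_k$ and $m_{k+1}$. We require

$$\frac{2c(\mu_k)}{\sqrt{m_{k+1}}}\le\eta_kQ(\mu_k).\tag{8}$$

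It suffices that $m_{k+1}\ge(c(\mu_k)(k+2)/a)^2$. The sample sizes of [1, Theorem 2] satisfy this with $a=2L$.

A subscript $k$ on $\Delta,G,Q,\Phi$ denotes evaluation at $\mu_k$. Put

$$V_k=\Delta_k+\eta_k\Phi_k,\qquad\xi_k=\frac{2\|H_{\mu_k,m_{k+1}}-h_{\mu_k}\|_\infty}{\eta_kQ_k},\qquad A_k=\frac{k(k+1)}2.$$

Then $\mathbb E[\xi_k\mid\mathcal F_k]\le1$, and

$$A_{k+1}(1-\eta_k)=A_k,\qquad A_{k+1}\eta_k=k+1,\qquad A_{k+1}\eta_k^2\le2,\qquad\sum_{k\ge j}A_k^{-1}=2/j.\tag{9}$$

**Theorem 1 (Complexity).** *Let $J$ be convex and $(a,b)$-amortizable, and assume (7) and (8). For all integers $n\ge j\ge\max\{k_0,6b\}$,*

$$\mathbb E\big[J(\mu_n)-J^*\mid\mathcal F_j\big]\le e^{12b/j}\left(\frac{12a}{n+1}+\frac{j(j+1)}{n(n+1)}\,V_j\right).$$

*In particular, if $k_0\ge6b$, then $\mathbb E[J(\mu_n)-J^*]\le12e^2a/n+O(n^{-2})$.*

*Proof.* The choice of $x_{k+1}$ gives $h_{\mu_k}(x_{k+1})\le-G_k+\xi_k\eta_kQ_k$. With (3), this yields

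$$\Delta_{k+1}+\eta_k\Phi_{k+1}\le V_k-\eta_kG_k+(1+\xi_k)\eta_k^2Q_k.\tag{10}$$

The left side is at least $V_{k+1}$, because $\Phi\ge0$ and $\eta_{k+1}\le\eta_k$. Put $X_k=G_k+\eta_kQ_k$. Convexity and $\Phi\le Q$ give $V_k\le X_k$, and clearly $Q_k\le a+bX_k$. Substituting $G_k=X_k-\eta_kQ_k$ in (10), we get

$$V_{k+1}\le V_k-\eta_k\big(1-(2+\xi_k)\eta_kb\big)X_k+(2+\xi_k)\eta_k^2a.\tag{11}$$

For $k\ge j$ we have $3\eta_kb\le1$. Take conditional expectations in (11), and then use $X_k\ge V_k$:

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1-\eta_k)V_k+3\eta_k^2(a+bV_k).$$

By (9), the sequence $W_k=A_kV_k$ satisfies

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le(1+6b/A_k)W_k+6a.$$

Since $\prod_{k\ge j}(1+6b/A_k)\le e^{12b/j}$, it follows that $\mathbb E[W_n\mid\mathcal F_j]\le e^{12b/j}(W_j+6an)$. Divide by $A_n$ and use $\Delta_n\le V_n$. $\blacksquare$

The recursion in [1] begins at $k=0$, and in the $L$-smooth case its first step gives $\mathbb E\Delta_1\le4L$. Taking $b=0$, $\Phi=0$ and $j=1$ therefore recovers the rate of [1, Theorems 1 and 2].

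For the almost sure rate we need more than a first moment of $\xi_k$. This comes for free, because (7) holds for every $m$. The argument is the classical one showing that a bounded central limit property forces a weak second moment [20, Chapter 10].

**Lemma 2 (Tail of the Sampling Error).** *Under (7) and (8), $\mathbb P(\xi_k>z\mid\mathcal F_k)\le11/z^2$ for all $z>0$.*

*Proof.* Condition on $\mathcal F_k$, and let $U_1,U_2,\dots$ be independent copies of $2(H_{\mu_k,m_{k+1}}-h_{\mu_k})/(\eta_kQ_k)$. Applying (7) with sample size $Nm_{k+1}$ gives $\mathbb E\|U_1+\dots+U_N\|_\infty\le\sqrt N$.

Let $\epsilon_i$ be independent random signs. Then

$$\mathbb E\max_{i\le N}\|U_i\|_\infty\le\mathbb E\Big\|\sum_{i\le N}\epsilon_iU_i\Big\|_\infty\le\sqrt{2N}.$$

The first inequality is Jensen's inequality in the signs. The second follows by conditioning on the signs and grouping the terms by sign.

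Let $p=\mathbb P(\|U_1\|_\infty>z)>0$, and take $N=\lceil1/p\rceil\le2/p$. The maximum exceeds $z$ with probability at least $1-e^{-1}$. Hence $(1-e^{-1})z\le2/\sqrt p$, which gives the claim. $\blacksquare$

**Theorem 2 (Almost Sure Convergence Rate).** *Under the hypotheses of Theorem 1, for every starting index $k_0\ge1$,*

$$\limsup_{n\to\infty}\ n\big(J(\mu_n)-J^*\big)\le12a\qquad\text{almost surely}.$$

*Proof.* By Lemma 2, the conditional moments $\mathbb E[\xi_k^{3/2}\mid\mathcal F_k]$ are bounded by an absolute constant. Chow's strong law [21, Theorem 2.18] states that martingale differences $d_k$ with $\sum_kk^{-3/2}\mathbb E|d_k|^{3/2}<\infty$ satisfy $n^{-1}\sum_{k\le n}d_k\to0$ almost surely. Applied to $d_k=\xi_k-\mathbb E[\xi_k\mid\mathcal F_k]$, it gives the first of the following almost sure statements:

$$\limsup_n\frac1n\sum_{k\le n}\xi_k\le1,\qquad\frac{\xi_k}k\to0,\qquad\sum_k\frac{\xi_k}{A_k}<\infty.$$

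The second follows from Lemma 2 and the Borel-Cantelli lemma. The third holds because the sum has finite mean.

Fix a sample path with these properties. For all large $k$ we have $(2+\xi_k)\eta_kb\le1$, so (11) and (9) give

$$W_{k+1}\le\Big(1+\frac{2b(2+\xi_k)}{A_k}\Big)W_k+2a(2+\xi_k).$$

Thus, for every large $j$,

$$\limsup_n\frac{W_n}n\le6a\prod_{k\ge j}\Big(1+\frac{2b(2+\xi_k)}{A_k}\Big).$$

The product tends to $1$ as $j\to\infty$. Finally, $n\Delta_n\le2W_n/(n+1)$. $\blacksquare$

The order cannot be improved, even for a single smooth objective. As in the simplex example of [4], take $J(\mu)=\sum_x\mu(\{x\})^2$ on $[0,1]$. This functional is convex and smooth, with $h_\mu(x)=2\mu(\{x\})-2J(\mu)$ and $J^*=0$. Every measure supported on $n$ points has $J\ge1/n$.

For the objectives of Proposition 1, the starting index need not be tuned to $b$.

**Corollary 1 (Singular Losses).** *In the setting of Proposition 1, let $J_0$ be convex, and assume (7) and (8). From any $\mu_{k_0}\in\mathcal P_0$ and any $k_0\ge1$,*

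$$\mathbb E\Delta_n\le12e^2a/n+O(n^{-2}),\qquad\limsup_nn\Delta_n\le12a\quad\text{almost surely}.$$

*In case (ii), if $k_0=\lceil36\Gamma\rceil$ and $\mu_{k_0}=\pi$, then $\mathbb E\Delta_n\le Ca/n$ for all $n\ge k_0\log(e\Gamma)$.*

*Proof.* We have $S_{\mu_j}\succeq(A_{k_0}/A_j)S_{\mu_{k_0}}$, so the two monotonicity assumptions on $u$ give $\Phi_j\le(A_j/A_{k_0})\Phi_{k_0}$. By (5) and (2), $\Delta_j\le G_j\le2L+\Phi_j$. Each $V_j$ is therefore bounded by a constant, and Theorems 1 and 2 give the first two claims.

For the last claim, $u(s)\le\kappa/s$ gives $\Phi(\pi)\le r\kappa\Gamma$ and

$$\Delta(\pi)\le2L+r\big(\varphi(1/\Gamma)-\varphi(1)\big)\le2L+r\kappa\log\Gamma.$$

Hence $V_{k_0}\le(a/\Gamma)\log(e\Gamma)$. Apply Theorem 1 with $j=k_0$. $\blacksquare$

**Remark 1 (Sample Sizes).** Let $r=1$, and estimate the second term of (5) from draws $Y_i\sim\lambda$. Suppose that $\mathbb E\sup_x|\sum_{i\le m}\epsilon_iK(x,Y_i)|\le c_*\sqrt m$ for all $m$. Symmetrization and contraction [20] then give (7) with $c(\mu)=4c_*\sup_yu(S_\mu(y))$. In case (ii), $S_{\mu_k}$ is at least a constant times $k^{-2}$. So (8) holds with deterministic batches of order $k^2$ for bounded $u$, of order $k^2\log^2k$ for entropy, and of order $k^6$ for the logarithmic loss. △

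**Remark 2 (Relative Smoothness).** Let $E(\mu)=\kappa\,\tau(S_\mu\log S_\mu-2S_\mu)$, and let $\mathcal P_0$ be as in Proposition 1(ii). Suppose only that $J$ is convex and $D_J\le D_E$ on $\mathcal P_0$. Then (6) holds for $J$, with $L=0$ and the potential of $E$. If $k_0=1$ and $S_{\mu_1}\succeq\varepsilon I$, then $\Phi_k\le r\kappa\log(eA_n/\varepsilon)$ for $k\le n$. The proof of Theorem 1 uses Definition 3 only at these iterates, so it applies with $b=0$ and $a=6r\kappa\log(eA_n/\varepsilon)$. Smoothness relative to entropy thus gives $\mathbb E\Delta_n=O(n^{-1}\log n)$, with no scaling exponent. △

### 5.1. Handling Nonconvex Objectives

**Theorem 3 (Frank-Wolfe Gap).** *Let $J$ be $(a,b)$-amortizable, and let $T\ge\max\{3,16b^2\}$. Run (sFW) from $\mu_0\in\mathcal P_0$ with the constant step $\eta=T^{-1/2}$, under (7) and (8). Then*

$$\frac1T\sum_{k=0}^{T-1}\mathbb E\,G(\mu_k)\le\frac{2\Delta(\mu_0)+4a}{\sqrt T}+\frac{2\Phi(\mu_0)}T.$$

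*Proof.* Inequality (10) does not use convexity. Since $2\eta b\le1/2$, it gives

$$\mathbb EV_{k+1}\le\mathbb EV_k-\tfrac\eta2\,\mathbb EG_k+2a\eta^2.$$

Sum over $k<T$ and use $V_T\ge0$. $\blacksquare$

## 6. ARBITRARY CONVEX LOSSES.

We now take scalar features $K\in[0,1]$ and assume no differentiability of the loss. Let

$$J(\mu)=J_0(\mu)+\int\varphi_y\big(S_\mu(y)\big)\,\lambda(dy).\tag{12}$$

Here $J_0$ is convex and $L$-smooth. The function $\varphi_y(s)$ is bounded and jointly measurable, and it is convex and continuous in $s\in[0,1]$.

For a convex $\varphi\in C[0,1]$, define the Bernstein polynomial and its error by

$$B_n\varphi(s)=\mathbb E\,\varphi\big(\mathrm{Bin}(n,s)/n\big),\qquad\beta_n(\varphi)=\max_s\big(B_n\varphi(s)-\varphi(s)\big).$$

Put $\beta_n=\int\beta_n(\varphi_y)\,\lambda(dy)$, and let $J_n$ be (12) with $B_n\varphi_y$ in place of $\varphi_y$. By Jensen's inequality,

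$$J\le J_n\le J+\beta_n.\tag{13}$$

We will run (sFW) on $J_n$. This needs only values of the loss, since

$$(B_n\varphi)'(s)=n\,\mathbb E\big[\varphi((N+1)/n)-\varphi(N/n)\big],\qquad N\sim\mathrm{Bin}(n-1,s).$$

The next lemma is a form of the strong converse inequality of Totik [22] and Knoop and Zhou [23]. For convex functions it has a short direct proof.

**Lemma 3 (Curvature of Bernstein Polynomials).** *Let $\varphi\in C[0,1]$ be convex, $\psi=B_n\varphi$ and $M=240\,n\beta_n(\varphi)$. Then*

$$0\le\psi''(s)\le M\min\Big\{\frac1{s(1-s)},\,4n\Big\},\qquad0<s<1.$$

*Proof.* The case $n=1$ is trivial. For $n\ge2$, convexity makes $\psi''$ a nonnegative combination of the functions $g(s)=s^i(1-s)^j$ with $i+j=n-2$.

Put $\delta=1/(2n)$, and fix $p\in[\delta,1-\delta]$. Let $q=1-p$, $Z=\mathrm{Bin}(n,p)/n-p$ and $w=\mathbb E|Z|$. Then $w\le2pq$ and $w^2\le pq/n$. Since $npq\ge1/4$,

$$\mathbb EZ^4\le3(pq/n)^2+pq/n^3\le7(pq/n)^2.$$

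Hölder's inequality therefore gives $w^2\ge(\mathbb EZ^2)^3/\mathbb EZ^4\ge pq/(7n)$.

Let $0\le t\le w/4$, so that $t\le pq/2$, and put $\theta=i/p-j/q$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

$$\log\frac{g(p\pm t)}{g(p)}\ge\pm t\theta-t^2\Big(\frac i{p^2}+\frac j{q^2}\Big)=\pm t\theta-t^2\,\frac{n-2+(q-p)\theta}{pq}.$$

When the sign is that of $\theta$, the right side is at least $-nt^2/(pq)\ge-1/16$. Hence

$$\psi''(p+t)+\psi''(p-t)\ge e^{-1/16}\psi''(p).$$

By Taylor's formula and $\mathbb EZ=0$,

$$B_n\psi(p)-\psi(p)=\int_0^q\mathbb E(Z-t)_+\,\psi''(p+t)\,dt+\int_0^p\mathbb E(-Z-t)_+\,\psi''(p-t)\,dt.$$

The left side equals $B_n(\psi-\varphi)(p)\le\beta_n(\varphi)$. For $t\le w/4$, both expectations on the right are at least $w/2-t\ge w/4$. Thus

$$\beta_n(\varphi)\ge\frac{w^2}{16}e^{-1/16}\psi''(p)\ge\frac{pq\,\psi''(p)}{120\,n}.$$

This proves the claim on $[\delta,1-\delta]$, with $M/2$ in place of $M$. For $s\le\delta$ we have $g(s)\le(1-\delta)^{-n}g(\delta)\le2g(\delta)$, so $\psi''(s)\le2\psi''(\delta)$. The case $s\ge1-\delta$ is symmetric. $\blacksquare$

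The lemma permits curvature of order $n^2\beta_n$, for which the bound of [1] after $n$ steps is of order $n\beta_n$. Amortization removes the extra factor $n$.

**Theorem 4 (Rate for Every Convex Loss).** *Fix $n\ge1$ and $\zeta\ge0$. Apply (sFW) to $J_n$ for $k=0,\dots,n-1$, from any $\mu_0$. Assume that (7) holds for $J_n$ and that $2c(\mu_k)/\sqrt{m_{k+1}}\le\zeta\eta_k$. Then $\mu_n$ is supported on at most $n$ points, and*

$$\mathbb E\big[J(\mu_n)-J^*\big]\le C\Big(\beta_n+\frac{L+\zeta}n\Big).$$

*Proof.* The claim about the support holds because $\eta_0=1$. Write $\widetilde\Delta=J_n-\inf J_n$ and $d_k=\mathbb E\widetilde\Delta(\mu_k)<\infty$. By (13), it suffices to bound $d_n$.

*Step 1: the potential.* Fix $y$, and let $\psi=B_n\varphi_y$ and $M=240\,n\beta_n(\varphi_y)$. Define

$$u_1(s)=\int_{\min(s,1/2)}^{1/2}\psi''(t)\,dt,\qquad u_2(s)=\int_{\min(s,1/2)}^{1/2}\psi''(1-t)\,dt,$$

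and choose $\psi_i$ with $\psi_i'=-u_i$. Then $\psi(s)-\psi_1(s)-\psi_2(1-s)$ is affine. By Lemma 3, $0\le-u_i'(s)\le2M\min\{1/s,2n\}$ almost everywhere. Integrating this bound gives

$$|u_i(s)-u_i(t)|\le2M\log(2en\gamma)\qquad\text{if }|s-t|\le\gamma\text{ and }\gamma\ge1/(2n),\tag{14}$$

$$u_i((1-\eta_k)s)-u_i(s)\le2M\log(1+2/k)\le4M/k\qquad\text{if }k\ge1.\tag{15}$$

Set

$$\Phi(\mu)=\int\big[u_1(S_\mu)+u_2(1-S_\mu)\big]\,d\lambda,\qquad\bar M=\int M\,d\lambda=240\,n\beta_n.$$

*Step 2: summing the steps.* Apply Lemma 1 to $\psi_1$ with feature $K$, and to $\psi_2$ with feature $1-K$. Together with (2), the sample size rule and the convexity of $J_n$, this gives

$$d_{k+1}\le(1-\eta_k)d_k+(2L+\zeta)\eta_k^2+\eta_k\,\mathbb E[\Phi_k-\Phi_{k+1}]+\eta_kR_k.$$

Here $R_0=8\bar M\log(2en)$ by (14), and $R_k=16\bar M/k$ for $k\ge1$ by (15).

Multiply by $A_{k+1}$ and sum over $k<j$, where $1\le j\le n$. We have

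$$\sum_{k<j}(k+1)(\Phi_k-\Phi_{k+1})=\sum_{k<j}(\Phi_k-\Phi_j),$$

and $\Phi_0-\Phi_j\le4\bar M\log(2en)$ by (14). Therefore

$$A_jd_j\le\sum_{k=1}^{j-1}\mathbb E[\Phi_k-\Phi_j]+12\bar M\log(2en)+j\,(32\bar M+4L+2\zeta).\tag{16}$$

*Step 3: nearly optimal measures have similar potentials.* For $s<t$,

$$\psi_i(s)+\psi_i(t)-2\psi_i\Big(\frac{s+t}2\Big)=\int_s^t\min\{z-s,\,t-z\}\,|u_i'(z)|\,dz.$$

Let $\gamma\ge1/(2n)$. By (14), the points within $\gamma$ of $s$ or $t$ contribute at most $4M\log(2en\gamma)$ to $\int_s^t|u_i'|$. The other points contribute at most $1/\gamma$ times the displayed quantity.

Sum over $i$, integrate over $y$, and use the convexity of $J_0$. Since $J_n(\mu)+J_n(\nu)-2J_n(\frac{\mu+\nu}2)\le\widetilde\Delta(\mu)+\widetilde\Delta(\nu)$, we obtain

$$|\Phi(\mu)-\Phi(\nu)|\le8\bar M\log(2en\gamma)+\frac{\widetilde\Delta(\mu)+\widetilde\Delta(\nu)}\gamma.\tag{17}$$

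*Step 4: closing the estimate.* Put $\Lambda_k=\log(en/k)\ge1$ for $1\le k\le n$. Since $j!\ge(j/e)^j$, we have $\sum_{k=1}^j\Lambda_k\le2j\Lambda_j$. In particular, $\Lambda_1\le2j\Lambda_j$.

Bound the $k$th term of the sum in (16) by (17) with $\gamma=8/k$. Using $\sum_{k<j}k\le A_j$, we get

$$\frac78A_jd_j\le\frac18\sum_{k=1}^{j-1}kd_k+C(\bar M+L+\zeta)\,j\Lambda_j.$$

Let $z^*=\max_{1\le k\le n}kd_k/\Lambda_k$, and let $j$ attain this maximum. Since $A_j\ge j^2/2$, division by $j\Lambda_j$ yields

$$\frac7{16}z^*\le\frac14z^*+C(\bar M+L+\zeta).$$

Hence $nd_n\le z^*\le C(\bar M+L+\zeta)$. $\blacksquare$

No method that returns $n$ atoms can do better, whatever the loss.

**Theorem 5 (Matching Lower Bound).** *Let $\mathcal X$ be infinite, let $\varphi\in C[0,1]$ be convex, and let $n\ge1$ and $\varepsilon>0$. There is an objective (12) with $J_0=0$ and $\varphi_y\equiv\varphi$ such that every $\mu$ supported on at most $n$ points satisfies*

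$$J(\mu)-J^*\ge\beta_n(\varphi)-\varepsilon.$$

*Proof.* Let $p$ maximize $B_n\varphi-\varphi$, and choose $N\ge n$ with $B_N\varphi(p)\le\varphi(p)+\varepsilon$. Partition $\mathcal X$ into $N$ nonempty Borel cells. Let $\lambda$ be the law of $N$ independent Bernoulli($p$) variables $y_1,\dots,y_N$, and set $K(x,y)=y_i$ on the $i$th cell. Giving the cells equal mass shows that $J^*\le\varphi(p)+\varepsilon$.

A measure supported on at most $n$ points is carried by some $n$ cells. Its value is $\mathbb E\varphi(\sum_iw_iy_i)$, where the $w_i$ are the masses of those cells. This is a convex symmetric function of $w$, so it is smallest at equal weights, where it equals $B_n\varphi(p)$. $\blacksquare$

Thus, for $J_0=0$ and $\zeta\le n\beta_n$, the recursion is worst-case optimal up to an absolute constant, for each loss and each $n$ separately. Three cases illustrate this; see [24, Chapter 10] for the facts on Bernstein polynomials.

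(a) By Lorentz's saturation theorem, $\beta_n(\varphi)=O(n^{-1})$ exactly when $\varphi'$ is locally absolutely continuous on $(0,1)$ and $s(1-s)\varphi''(s)$ is essentially bounded. This condition is therefore necessary and sufficient for an $O(n^{-1})$ rate uniformly over the features. A uniform smoothness constant would require $\varphi''$ itself to be bounded.

(b) For $\varphi(s)=|s-1/2|$, the optimal rate is of order $n^{-1/2}$.

(c) For $\varphi(s)=e^{-\rho s}$ with $\rho>1$, Voronovskaya's limit $n(B_n\varphi-\varphi)(s)\to s(1-s)\varphi''(s)/2$ at $s=1/\rho$ gives $\liminf_nn\beta_n(\varphi)\ge(\rho-1)/(2e)$. So the order $\rho/n$ from Section 4.4 is optimal over general coverage sets $E_y$.

## 7. CONCLUDING REMARKS

The $O(k^{-1})$ rate of Frank-Wolfe on probability spaces does not require bounded curvature. It is enough that a potential pays for the large linearization errors, and for losses of nonnegative features the derivative of the loss supplies one.

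Our results concern iterations and atoms. They do not lower the $k^2$ order of the batch sizes in [1], and the batches in Remark 1 for the logarithmic loss may well be larger than necessary. We also leave open whether Theorem 4 has an analogue for losses of vector or matrix features.
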